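# THE POSSIBLE GROWTH RATES OF WASTED SPACE IN OPTIMUM BIN PACKING

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the expected wasted space $W_n$ in an optimum packing of $n$ independent, identically distributed items into unit bins. Lueker showed that $W_n=\Theta(n^{1/2})$ for sizes uniform on $[0,1]$. For discrete distributions, the only possible rates are $\Theta(n)$, $\Theta(n^{1/2})$ and $O(1)$. We prove that the same three rates are the only ones for sizes uniform on an interval $[a,b]$ with $a>0$, and we determine the rate for every such interval. We then show that this list is incomplete in general: for sizes uniform on a suitable union of two intervals, $W_n=\Theta(n^{1/3})$. Finally, a nondecreasing sequence $w(n)\ge\log n$ is the order of $W_n$ for some distribution if and only if either $w(n)=\Theta(n)$ or $w(n)/n^{1/2}$ is nonincreasing up to a constant factor.

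## 1. Introduction

Let $L$ be a list of sizes in $(0,1]$, and let $\mathrm{OPT}(L)$ be the least number of unit bins which can hold it. Write $\mathrm{waste}(L)=\mathrm{OPT}(L)-\sum_{x\in L}x$. Let $W_n$ be the expected waste when $L$ consists of $n$ independent draws from a distribution $\mu$. We ask how fast $W_n$ can grow.

Lueker [Lu82] proved that $W_n=\Theta(n^{1/2})$ for the uniform distribution on $[0,1]$; Knödel [Kn81] also obtained the upper bound. Lueker closed by asking about other distributions, and noted that the answer seems very sensitive to the distribution.

Much of the later work concerns when $W_n=o(n)$. Rhee [Rh88] characterized these distributions. For uniform distributions on intervals $[a,b]$, Lueker [Lu83] found regions of linear waste, and Rhee and Talagrand [RT88] completed the determination of the intervals with sublinear waste. They also related the optimum to a Gaussian process on the scale $n^{1/2}$ [RT89].

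Less has been known about the exact order. It is $O(1)$ for the uniform distribution on $(0,b]$ with $b<1$ (see [CCGJSWY02]). For finitely many rational sizes, the theorem of Courcoubetis and Weber [CW90] says that it is always $\Theta(n)$, $\Theta(n^{1/2})$ or $O(1)$ (see also [CJKOSW06]). We know of no earlier example with any other order.

We prove three results.

* Theorem 1 gives the order of $W_n$ for every interval $[a,b]$ with $a>0$, including all boundary cases. The region of linear waste was known. The new part is the division of the rest between $\Theta(n^{1/2})$ and $\Theta(1)$.
* Theorem 2 shows that the trichotomy already fails for the uniform distribution on a union of two intervals, where the order can be $n^{1/3}$.
* Theorem 3 determines all nondecreasing orders of growth which are at least $\log n$. Its construction also covers slower rates. For example, $\log\log n$, $n^{1/2}/\log n$, and $n^\alpha$ for each $0\le\alpha\le1/2$ all occur with bounded densities.

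The main tool is a method which packs a nearly uniform list with only a bounded loss, where general rounding of the linear program loses $O(\log n)$ bins. It is in the spirit of iterative absorption in design theory [BKLO16]. The lower bounds use the dual feasible functions of [Lu83]. Rates governed by the mass near a critical point also arise in on-line resource allocation [Zh26].

We will need several facts. A nonnegative integrable function $\rho$ is *$k$-mixable about $z$* if some finite measure on $\{x_1+\dots+x_k=kz\}$ has all its marginal densities equal to $\rho$. A function $f\ge0$ on $(0,1]$ is *dual feasible* if $\sum x_i\le1$ implies $\sum f(x_i)\le1$.

**Fact 1.** Let $k\ge3$. A probability density with support $[s,t]$ and mean $z$ is $k$-mixable about $z$ if either

(a) it is monotone and $s+(t-s)/k\le z\le t-(t-s)/k$ [WW11], or

(b) it is at least $3/(k(t-s))$ throughout $[s,t]$ [PWW13].

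**Fact 2** [BF81]. If $A$ is a nonnegative matrix with column sums at most $k$, and $x\ge0$, then there is an integer vector $x'\ge0$ with $\|Ax-Ax'\|_\infty\le k$.

**Fact 3** ([HR17], with linear programming duality). For a list of $n\ge2$ items, $\mathrm{OPT}(L)=\max_f\sum_{x\in L}f(x)+O(\log n)$, where $f$ ranges over dual feasible functions.

**Fact 4** [KMT75]. The empirical distribution function $F_n$ of $n\ge2$ uniform draws from $[0,1]$ can be coupled with a Brownian bridge $B$ so that $E\sup_u|n(F_n(u)-u)-n^{1/2}B(u)|=O(\log n)$.

In the next two facts, a tuple of integers is identified with its vector of multiplicities.

**Fact 5.** Let $\rho$ have bounded support and be $k$-mixable about $z$, where $kz$ is an integer. Then the vector $\hat\rho_i=\int(1-|x-i|)^+\rho(x)\,dx$ is a nonnegative combination of integer $k$-tuples with sum $kz$.

**Fact 6.** For each $k\ge3$ there is an $\eta_0\in(0,1/2)$ with the following property. Let $M\ge1$ be an integer, and put $\tau_i=1$ for $|i|<M$ and $\tau_{\pm M}=1/2$. If $C>0$ and $(v_i)_{|i|\le M}$ satisfies $|v_i-C\tau_i|\le\eta_0C$ and $\sum iv_i=0$, then $v$ is a nonnegative combination of integer $k$-tuples with sum zero.

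**Fact 7.** Let $p\ge3$, $\frac1{p+1}<m<\frac1p$ and $h>\frac1p-\frac1{p+1}$. Let $I$ be the interval with center $\frac1{p+1}$ and left end $m-h$, and $I'$ the interval with center $\frac1p$ and right end $m+h$. Then $I\cup I'=[m-h,m+h]$, and $I\cap I'$ has positive length. Moreover, for some $\varepsilon>0$,
$$1_{I\cup I'}=\varepsilon1_I+\varepsilon1_{I'}+\rho+\rho',$$
where $\rho$ is $(p+1)$-mixable about $\frac1{p+1}$ and $\rho'$ is $p$-mixable about $\frac1p$.

Facts 5, 6 and 7 are proved in the Appendix.

## 2. The packing method and its analysis

We will modify lists by deleting items, inserting items, and increasing sizes. The *cost* of a modification is the number of deletions and insertions plus the total increase. If $L$ becomes $L'$ at cost $\Delta$, then $\mathrm{waste}(L)\le\mathrm{waste}(L')+\Delta$.

A *grid point* is a multiple of $1/N$. A list is *$(C,\eta)$-flat* on an interval $I$ if it consists of grid points of $I$, and each grid point of $I$ occurs between $(1-\eta)C$ and $(1+\eta)C$ times. Whenever an interval is centered at $1/k$, we take $N$ divisible by $k$.

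**Lemma 1.** Suppose $\mu$ has constant density $\theta>0$ on $I$. Fix $\eta\in(0,1)$ and an integer $C\ge1/\eta$, and let $N=\theta n/C+O(1)$. Then the items which fall in $I$ can be made $(C,\eta)$-flat at a cost $\Delta$, where $E\Delta=O(1)$ and always $\Delta=O(n)$.

**Proof.** Let $x_0<\dots<x_q$ be the grid points of $I$. Delete the items of $I$ outside $(x_0,x_q]$, and insert $C$ copies of $x_0$. This has expected cost $O(1)$. Let $Y_i$ count the items in $(x_0,x_i]$, and put
$$Z_i=\min_{0\le j\le q}\,\bigl(Y_j+C(i-j)+|i-j|\bigr).$$
Then $Z_i\le Y_i$ and $|Z_i-Z_{i-1}-C|\le1$. Also
$$Y_i-Z_i\le\sum_j\bigl(|Y_i-Y_j-C(i-j)|-|i-j|\bigr)^+.$$
Here $|Y_i-Y_j|$ is binomial with mean $(C+o(1))|i-j|$. By Chernoff's bound, the expectations of the terms decrease exponentially in $|i-j|$. So $E(Y_i-Z_i)=O(1)$, uniformly in $i$.

For each integer $t$ with $Z_{i-1}<t\le Z_i$, raise the $t$-th smallest item in $(x_0,x_q]$ to $x_i$; if $t\le0$, insert a new item $x_i$ instead. No size decreases, since $t\le Y_i$. Delete the items of rank above $Z_q$. The cost is at most
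$$(Y_0-Z_0)+(Y_q-Z_q)+\frac1N\Bigl(n+\sum_i(Y_i-Z_i)\Bigr).\qquad\blacksquare$$

Now fix $k\ge3$, and represent the size $1/k+i/N$ by the integer $i$. A $k$-tuple with sum zero then fills a bin exactly. Call a multiset of integers in $[-M,M]$ *$(M,C)$-good* if its sum is zero and its multiplicities satisfy $|v_i-C\tau_i|\le\eta_0C/2$.

The next lemma packs a good multiset perfectly with the help of some even integers. The essential point is that the number of helpers does not grow with $C$.

**Lemma 2.** There are constants $K_1$ and $M_*\ge100$, depending only on $k$, such that the following holds. Let $v$ be $(M,C)$-good, with $M\ge M_*$ and $\eta_0C\ge200k$. Then there is a multiset $H$ of even integers in $[-0.9M,0.9M]$, with sum zero and multiplicities at most $K_1$, such that $v$ and $H$ together split into $k$-tuples with sum zero.

**Proof.** Apply Fact 6 to the vector $(v_i-100k)$, and round the combination by Fact 2. Removing the resulting tuples from $v$ leaves between $99k$ and $101k$ copies of every integer in $[-M,M]$. These have sum zero, so the number of odd items is even. If the number of even items is odd, add a helper $0$.

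Treat the two parity classes separately. Sort a class as $z_1\le\dots\le z_{2R}$. For $M_*$ large, $z_j$ is within $M/50$ of $-M+jM/R$. Let $q=\lfloor2R/3\rfloor$. Pair $z_j$ with $z_{2R-q+j}$ for $j\le q$, and pair the remaining middle items consecutively.

Every pair has an even sum $s$ with $|s|\le0.8M$. Within each of the two families of pairs, both members are nondecreasing, so pairs with equal sums are identical. Thus each value of $s$ arises $O(k)$ times.

Complete each pair with $k-2$ even helpers which sum to $-s$ and are each within $2$ of $-s/(k-2)$. A given helper value serves only $O(k)$ values of $s$, so it is used $O(k^3)$ times. Finally, $H$ has sum zero because $v$ and all the tuples do. ∎

**Lemma 3.** There are $\eta_1>0$ and $C_1$, depending only on $k$, such that the following holds. Let $L$ be $(C,\eta_1)$-flat on $[1/k-h,1/k+h]\subset(0,1)$, with $C\ge C_1$, and let $S=\sum_{x\in L}(x-1/k)$. Then
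$$\mathrm{waste}(L)=O(1+|S|).$$
The constant depends only on $k$, $C$ and a positive lower bound for $h$.

**Proof.** Let $M=\lfloor hN\rfloor$. We may assume $M\ge M_*$, since otherwise there are only $O(1)$ items. Fix an even $C_0$ with $\eta_0C_0\ge\max(200k,2K_1)$. Put $M_0=M$ and $M_{l+1}=\lfloor0.45M_l\rfloor$, stopping at the first $\lambda$ with $M_\lambda<M_*$. For $1\le l\le\lambda$, let the *reserve* $R_l$ contain $C_0$ copies of $2^lj$ for each $|j|<M_l$, and $C_0/2$ copies of each of $\pm2^lM_l$.

We first obtain the reserves from $L$. Each item $2^lj$ of $R_l$ is made by increasing an item $2^lj-2^{\lfloor l/2\rfloor}$. This value lies in $[-M,M]$, because $|2^lj|\le0.9M$ and $2^{l/2}\le M^{1/2}\le0.1M$. The largest power of two dividing it is $2^{\lfloor l/2\rfloor}$. Hence each value supplies at most two reserves, and so at most $2C_0$ items. The total increase in size is at most
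$$\frac1N\sum_l3C_0M_l2^{l/2}\le3C_0\sum_l(0.45\sqrt2)^l=O(1).$$

Each reserve has sum zero. Therefore the integers remaining in $L$ have a sum $s$ with $|s|=O(N(1+|S|))$. If $|s|>M^2/4$, the lemma is trivial, since there are $O(N)$ items. Otherwise we make the sum zero by deleting $O(1+|s|/M)$ items with distinct values, chosen greedily from the appropriate end. We also delete $\lfloor C/2\rfloor$ copies of each of $\pm M$. With $\eta_1=\eta_0/4$ and $C_1$ large, what remains is $(M,C)$-good.

Pack it by Lemma 2, taking the helpers from $R_1$. The rest of $R_1$, divided by $2$, is $(M_1,C_0)$-good. Pack it by Lemma 2, taking the helpers from $R_2$, and continue in this way. Every bin produced is full. At the end only $O(1)$ items of $R_\lambda$ remain, and we give each its own bin. ∎

A flat list can also be used to finish bins which are already partly filled.

**Lemma 4.** For $k\ge3$ and $\sigma>0$ there are $\eta_2>0$ and $C_2$ such that the following holds. Let $L$ be $(C,\eta_2)$-flat on $[1/k-h,1/k+h]\subset(0,1)$, with $C\ge C_2$ and $h\ge\sigma$. Suppose we are given at most $\eta_2CN$ open bins, with free spaces $y_j$, and integers $2\le r_j\le k+1$ such that $|y_j/r_j-1/k|\le h-\sigma$. Put
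$$S=\sum_{x\in L}(x-1/k)-\sum_j(y_j-r_j/k).\tag{1}$$
Then $L$ can be packed into these bins and new ones, leaving total unused space $O(1+|S|)$. The constant depends only on $k$, $\sigma$ and $C$.

**Proof.** We may assume $N$ is large. Round each $y_j$ down to the grid, at total loss $O(1)$. Fill the open bins one at a time, as follows. Write the free space $y$ as $z_1+\dots+z_r$, with grid points $z_i$ within $1/N$ of $y/r$. Consider the fillings
$$\Bigl(z_1+\frac tN,\ \dots,\ z_{r-1}+\frac tN,\ z_r-\frac{(r-1)t}N\Bigr),\qquad t=0,1,\dots,\Bigl\lfloor\frac{\sigma N}{2k}\Bigr\rfloor.$$
All their entries lie in the interval.

Call a size *blocked* once it has been used at least $\eta_1C/4$ times. At most $4(k+1)\eta_2N/\eta_1$ sizes are ever blocked, and each excludes at most $k+1$ values of $t$. So for small $\eta_2$, some filling avoids all blocked sizes.

In the end no size has been used more than $\eta_1C/4+k+1$ times. For $\eta_2\le\eta_1/2$ and large $C_2$, the rest of $L$ is $(C,\eta_1)$-flat. Its sum of $x-1/k$ is $S+O(1)$, so Lemma 3 applies. ∎

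We will use three kinds of open bins.

* A bin containing one item $x$, with $r=k-1$, contributes $x-1/k$ to (1).
* An empty bin with $r=k+1$ contributes $1/k$.
* An empty bin with $r=k-1$ contributes $-1/k$.

## 3. Lower bounds and a general estimate

Call a bounded measurable function $g$ a *certificate* on a set of sizes if
$$\sum g(x_i)\le1-\sum x_i$$
for every nonempty list of these sizes which fits in one bin. Summing over bins gives
$$\mathrm{waste}(L)\ge\Bigl(\sum_{x\in L}g(x)\Bigr)^+.\tag{2}$$
Thus $\int g\,d\mu>0$ implies $W_n=\Theta(n)$. If $\int g\,d\mu\ge0$ and $g$ is not almost surely zero, the central limit theorem gives $W_n=\Omega(n^{1/2})$.

For a dual feasible $f$, let $\bar f(x)$ be the supremum of $\sum f(x_i)$ over lists of total size at most $x$. Then $\bar f\ge f$, and $\bar f$ is nondecreasing, superadditive and dual feasible. The following symmetrization is standard.

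**Lemma 5.** Let $0<a<c<1/2$, and let $g$ be a certificate on $[a,c]$ with $x+g(x)\ge0$. Then there is a certificate $\tilde g$ on $[a,1-c]$ with $\tilde g\ge g$ on $[a,c]$ and $\int_c^{1-c}\tilde g=0$.

**Proof.** Let $f(x)=x+g(x)$ on $[a,c]$ and $f=0$ elsewhere. Put $\tilde f(x)=\bar f(x)$ for $x\le1/2$, and $\tilde f(x)=1-\bar f(1-x)$ for $x>1/2$. A bin holds at most one item above $1/2$, so superadditivity shows that $\tilde f$ is dual feasible. Take $\tilde g(x)=\tilde f(x)-x$. ∎

The next lemma is a form of the Gaussian approximation of [RT89], with the error term supplied by Facts 3 and 4.

**Lemma 6.** For every $\mu$, either $W_n=\Theta(n)$, or
$$W_n=n^{1/2}\varphi_n+O(\log n)\tag{3}$$
for a nonnegative nonincreasing sequence $\varphi_n$. If the density of $\mu$ is a finite sum of functions, each $k$-mixable about $1/k$ for some $k$, then (3) holds, and so $W_n=O(n^{1/2})$.

**Proof.** Let $\mathcal G$ consist of the functions $g(x)=f(x)-x$ with $f$ nondecreasing and dual feasible. If one of them has $\int g\,d\mu>0$, the waste is linear. Suppose none has. This is the case under the mixability hypothesis, since $\sum g(x_i)\le0$ on every full bin.

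Write the items as $F^{-1}(U_i)$, where $F^{-1}$ is the quantile function of $\mu$ and the $U_i$ are uniform. Each $g\circ F^{-1}$ is a difference of two nondecreasing functions with values in $[0,1]$. Each of these is an average of indicators of final subintervals of $(0,1)$. So Facts 3 and 4 give (3), with
$$\varphi_n=E\sup_{g\in\mathcal G}\Bigl[\int g\circ F^{-1}\,dB+n^{1/2}\int g\,d\mu\Bigr].$$
The first integral, defined by parts, is at most $2\max|B|$, and the second is nonpositive. Since $0\in\mathcal G$, the sequence $\varphi_n$ is finite, nonnegative and nonincreasing. ∎

## 4. Items uniform on one interval

**Theorem 1.** Let $\mu$ be uniform on $[a,b]$, where $0<a<b\le1$. If $a+b>1$, then $W_n=\Theta(n)$. If $a+b=1$, then $W_n=\Theta(n^{1/2})$. If $a+b<1$, put
$$c=\min(b,1-b),\qquad m=\frac{a+c}2,\qquad h=\frac{c-a}2.$$
Let $p\ge2$ be the integer with $\frac1{p+1}\le m<\frac1p$, and let $d=\frac1p-\frac1{p+1}$. Say that the interval is *centered* if $m=\frac1{p+1}$.

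(i) If $h<d$ and the interval is not centered, then $W_n=\Theta(n)$.

(ii) Suppose $b\le\max(1/2,\,1-2a)$. If $h>d$, or if $h=d$ and the interval is centered, then $W_n=\Theta(1)$.

(iii) In all other cases, $W_n=\Theta(n^{1/2})$.

For example, with $a=0.1$, the values $b=0.8,\ 0.85,\ 0.89$ give the orders $1,\ n^{1/2},\ n$.

**Proof.** Note first that $p=2$ forces $h\le d$, with equality only in the centered case.

*Lower bounds.* The total size modulo 1 tends to the uniform distribution, so always $W_n=\Omega(1)$. If $a+b>1$, the certificate $1_{\{x>1/2\}}-x$ has positive mean. For $a+b\le1$ we use three certificates.

A) Suppose $a+b<1$, $h\le d$, and the interval is not centered. Put $z=\frac1p+\frac1{p+1}-m$. Let $g$ be the concave function on the line which is linear on each side of $z$, equals 1 at $z$, and vanishes at $\frac1{p+1}$ and $\frac1p$. Let $\Lambda$ be its Lipschitz constant. Since $g(1/j)\le0$ for every positive integer $j$, any $j$ items of total size $T\le1$ satisfy
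$$\sum g(x_i)\le jg(T/j)\le\Lambda(1-T).$$
So $\varepsilon g$ is a certificate on $[a,c]$ for small $\varepsilon>0$.

The intervals $[m-d,z]$ and $[z,m+d]$ are centered at the zeros of $g$, so $g$ has mean zero on $[m-d,m+d]$. Now $g(m+t)+g(m-t)$ is nonincreasing for $t\ge0$, and strictly decreasing near $t=d$. Thus the mean of $g$ on $[a,c]$ is positive if $h<d$, and zero if $h=d$.

B) Suppose $a+b<1$, $h<d$, and the interval is centered. Let $g(x)=x-\frac1{p+1}$, which has mean zero on $[a,c]$. A bin with more than $p$ items has $\sum g(x_i)\le0$. Any other bin has free space at least $1-pc>0$. Again $\varepsilon g$ is a certificate on $[a,c]$ for small $\varepsilon$.

When $b>1/2$, Lemma 5 extends the certificates in (A) and (B) to $[a,b]$. Their integrals do not decrease, and they remain positive on a set of positive measure.

C) Suppose $a+b\le1$ and $b>\max(1/2,1-2a)$. Let $J$ be the interval $(1-b,\min(1/2,2a))$, and let $\psi(x)$ be the distance from $x$ to the complement of $J$. Put $g(x)=\psi(1-x)-\psi(x)$, which has mean zero. It is positive only at sizes $1-y$ with $y\in J$. Such an item shares its bin with at most one other item $x$, and $x\le y$. Since $\psi(y)\le y$ and $\psi(y)-\psi(x)\le y-x$, the function $g$ is a certificate.

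These give the remaining lower bounds; the case $a+b=1$ falls under (C).

*The upper bound $O(n^{1/2})$.* A uniform density on an interval centered at $1/2$ is 2-mixable. This settles $a+b=1$. By Lemma 6, it remains in case (iii) to write $1_{[a,c]}$ as a sum of mixable functions. If the interval is centered, use Fact 1(a). If it is not centered and $h=d$, apply Fact 1(a) to $[a,z]$ and $[z,c]$. If it is not centered and $h>d$, use Facts 7 and 1(a).

*The upper bound in (ii).* We first treat a list $L$ which is $(C,\eta)$-flat on $[a,c]$, where $\eta$ is small and $C$ is large in terms of $a$ and $b$. In the centered cases, put $k=p+1$ and $S=\sum_{x\in L}(x-1/k)$. By symmetry of the grid, $|S|\le\eta CN$.

*Case 1: centered, $h>d$.* Both $\frac1{k-1}$ and $\frac1{k+1}$ are interior to $[a,c]$. Open $\lfloor k|S|\rfloor$ empty bins, with $r=k-1$ if $S>0$ and $r=k+1$ otherwise. Then (1) is $O(1)$, and Lemma 4 gives waste $O(1)$.

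*Case 2: centered, $h=d$.* Here $c=1/p$. We claim that
$$\mathrm{waste}(L)=O(1+S^2/N).\tag{4}$$
Let $\sigma=d/(k+1)$, and take $\eta_2$ from Lemma 4. Fix a positive $\gamma\le\min(\sigma,\eta_2/10)$, and let $\eta$ be much smaller than $\gamma$. Put $I=[a+\gamma,c-\gamma]$.

If $S>0$, pack the largest items $p$ to a bin until the sum of $x-1/k$ over the remaining items becomes nonpositive. This uses $O(1+S)$ items. By flatness they lie outside $I$ and within $O((1+S)/N)$ of $1/p$. So these bins waste $O((1+S)^2/N)$.

Put each remaining item outside $I$ in an open bin with $r=k-1$. Then open enough empty bins with $r=k+1$ to bring (1) within 1 of zero. There are at most $\eta_2CN$ open bins, and each has
$$|y/r-1/k|\le d\,\frac{k-1}{k+1}\le(d-\gamma)-\sigma.$$
Lemma 4, applied on $I$, proves (4).

*Case 3: not centered, $h>d$.* Take $I,I',\varepsilon,\rho,\rho'$ from Fact 7. Apply Fact 5 to $C\rho(x/N)$ and $C\rho'(x/N)$, and round by Fact 2. This gives a collection of full bins. Remove their items from $L$, making $O(1)$ insertions and deletions at the grid points next to the ends of $I$ and $I'$. Each grid point of $[a,c]$ then retains $\varepsilon C(1_I+1_{I'})$ items, with error at most $\eta C+p+1$.

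Divide these items into a list on $I$ and a list on $I'$, sharing each size in $I\cap I'$ as evenly as possible. Let $S_1$ be the sum of $x-\frac1{p+1}$ over the first list, and $S_2$ the sum of $x-\frac1p$ over the second. Both are $O((\eta C+1)N)$.

Moving an item $x$ from the second list to the first changes $(S_1,S_2)$ by $(x-\frac1{p+1},\ \frac1p-x)$. Let $z_1,z_2$ be grid points nearest the trisection points of $I\cap I'$. The two corresponding vectors have determinant $\pm d(z_1-z_2)$, which is bounded away from zero. So $O((\eta C+1)N)$ moves at $z_1$ and $z_2$, in suitable directions, would make both sums $O(1)$.

We get the same effect by moving pairs of items placed symmetrically about $z_1$ or $z_2$, spread evenly over $\Theta(N)$ grid points of $I\cap I'$. Each multiplicity then changes by $O(\eta C+1)$, with a constant depending only on $a$ and $b$. For small $\eta$ and large $C$, both lists satisfy the hypothesis of Lemma 3, with $\varepsilon C$ in place of $C$. So the waste is $O(1)$.

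We now return to the random list, and make it flat on $[a,b]$ by Lemma 1. If $b\le1/2$, the three cases finish the proof. In Case 2 we use that $S$ is within $\Delta$ of a sum of $n$ bounded independent variables with mean zero. Since $E\Delta^2=O(n)$, this gives $ES^2=O(n)$.

Finally, let $1/2<b\le1-2a$, so that $c\ge2a$. Pair sizes $x$ and $1-x$ in $(c,1-c)$ as far as possible. This leaves $O(\eta C+1)$ copies of each such size. For each leftover $x$, put $r=\lceil(1-x)/c\rceil\ge2$. Then $(1-x)/r\in[c/2,c]\subset[a,c]$. Fill the bin of $x$ exactly with $r$ grid sizes within $1/N$ of $(1-x)/r$.

These sizes lie in $[a,c]$ except for $O(1)$ values of $x$. Delete the items with those values, and any of size $b$. Each size in $[a,c]$ is used $O(\eta C+1)$ times. So if we start with a small enough $\eta$ and a large enough $C$, the remaining list on $[a,c]$ is as flat as Cases 1–3 require.

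Case 2 now arises only for $[a,b]=[1/6,2/3]$, where $k=4$ and always $r=2$. In terms of the original items,
$$S=\sum_{x\le1/3}(x-1/4)+\sum_{x>1/3}(x-1/2)+O(1+\Delta+\Delta'),$$
where $\Delta'$ counts the items raised across $1/3$ in Lemma 1. The proof of that lemma gives $E\Delta'=O(1)$, and $\Delta'\le n$. The displayed summands have mean zero, so again $ES^2=O(n)$, and (4) completes the proof. ∎

## 5. Items uniform on two intervals

The interval $[1/6,1/2]$ falls under Case 2 above. Almost all bins receive three items, and a surplus of volume is removed by pairing items just below $1/2$. We obtain new rates by changing either the size of this surplus or the price of removing it. The next two lemmas serve both purposes.

Let $\delta>0$ be a sufficiently small constant, and put $I=[1/6+2\delta,\,1/2-2\delta]$.

**Lemma 7.** Let $Q\ge0$ be concave and nondecreasing on $[0,1]$, with $Q(1)=\delta$. Suppose $\mu$ is supported in $[1/6,1/2+2\delta]$, has constant density on $I$, and satisfies
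$$\mu(I)\ge1-20\delta,\qquad\mu[1/2-Q(s),1/2]\ge\delta s\quad(0<s\le1).$$
Let $L'$ be a sublist of the $n$ items, chosen in any way, which includes all items in $I\cup[1/2-\delta,1/2]$. Put $S=\sum_{x\in L'}(x-1/3)$. Then
$$E\,\mathrm{waste}(L')=O\bigl((n+ES^2)\,n^{-1/2}Q(n^{-1/2})\bigr).$$

**Proof.** Concavity gives $Q(s)\ge\delta s$, so the claimed bound absorbs a term $O(1+ES^2/n)$. Since the waste is at most $n$, we may ignore events of probability $O(1/n+ES^2/n^2)$. By the Chebyshev and Chernoff bounds, we may therefore assume that

* $|S|\le\delta n/20$;
* at most $40\delta n$ items lie outside $I$;
* for each integer $j\in[n^{1/2},\delta n/2]$, at least $j$ items lie in $[1/2-Q(2j/(\delta n)),1/2]$.

We use the following procedure.

```
procedure TRIPLES;
begin
   T := S;
   while T > 0 do
      begin
         pack together the two largest remaining items x, x' ≤ 1/2;
         T := T - (x + x' - 2/3);
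      end;
   put each remaining item outside I in an open bin with r = 2;
   open ⌊3|T|⌋ empty bins with r = 4;
   make the items in I flat by Lemma 1, and pack them by Lemma 4;
end;
```

Let $j=\lceil8S^++2+n^{1/2}\rceil$, which is at most $\delta n/2$ for large $n$. A pair from $[1/2-\delta,1/2]$ lowers $T$ by at least $1/4$, so the loop uses at most $j$ items. By concavity, its bins waste at most
$$jQ(2j/(\delta n))\le(2/\delta)\,j^2n^{-1/2}Q(n^{-1/2}).$$

There are at most $41\delta n$ open bins, and each has $|y/r-1/3|\le1/12+\delta$. The density on $I$ exceeds 2, so $CN\ge n$. For small $\delta$, Lemma 4 therefore applies with $k=3$ and $\sigma=1/20$. The quantity (1) is $O(1+\Delta)$, so the last step adds expected waste $O(1)$. ∎

Let $J=[1/2-2\delta,\,1/2-\delta]$, and write $1-J$ for its reflection about $1/2$.

**Lemma 8.** Let $0<t\le1$. Let $\psi$ be 1-Lipschitz and zero outside $J$, with $0\le\psi\le t/3$. Then the following function is a certificate on $[1/6,1/2]\cup(1-J)$:
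$$g(x)=t(x-1/3)-\psi(x)-(x-1/2+t/6)^+\quad(x\le1/2),$$
$$g(1-y)=-t(y-1/3)+\psi(y)\quad(y\in J).$$

**Proof.** Everywhere $g(x)\le t(x-1/3)$. This handles bins with one item and bins with at least three. For two items $1/2-u_1$ and $1/2-u_2$, with $u_i\ge0$, the sum of $g$ is at most
$$t/3-\sum_i(t/6-u_i)^+\le u_1+u_2.$$
For an item $1-y$ and an item $x\le y$, it is at most $t(x-y)+\psi(y)-\psi(x)\le y-x$. ∎

**Theorem 2.** Let $\delta>0$ be sufficiently small, and let $a=\frac13-\bigl(\frac1{36}-\frac\delta3+3\delta^2\bigr)^{1/2}$. For the uniform distribution on
$$[a,\ 1/2]\ \cup\ [1/2+\delta,\ 1/2+2\delta]$$
we have $W_n=\Theta(n^{1/3})$.

**Proof.** The choice of $a$ gives the set $A=[a,1/2]\setminus J$ mean $1/3$, and $1/6\le a\le1/6+2\delta$. Call $y\in J$ a *hole* if $1-y$ is an item.

For the upper bound, divide $J$ into $q=\lceil n^{1/3}\rceil$ equal blocks. Within each block we pair items with holes, in the manner of [Lu82]. Scan the block from left to right, counting $+1$ for an item and $-1$ for a hole. Given the positions, this is a simple random walk. By Doob's inequality, its maximum absolute value $D$ has $ED^2=O(n/q)$.

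Put the $i$-th item of the block in its $(i+D)$-th hole, whenever both exist. The item fits, by the definition of $D$. At most $3D$ items and holes are left unmatched. Any point of the block separates at most $2D$ matched pairs, so the paired bins waste at most $2D\delta/q$.

Over all blocks, the paired bins have expected waste $O((n/q)^{1/2})=O(n^{1/3})$. The total number $V$ of unmatched items and holes has $EV^2=O(qn)=O(n^{4/3})$. Let $L'$ consist of all items not in these bins. Then
$$|S|\le\Bigl|\sum_{x\in A}(x-1/3)\Bigr|+V,$$
so $ES^2=O(n^{4/3})$. Lemma 7, with $Q(s)=\delta s$, gives expected waste $O(n^{1/3})$ for $L'$.

For the lower bound, use Lemma 8 with $t=\varepsilon n^{-1/3}$. Since (2) holds for every list, we may choose $\psi$ after seeing the items. In $\sum g(x)$, the linear terms have total mean zero, because $A$ has mean $1/3$ and the contributions of $J$ and $1-J$ cancel. The terms $(x-1/2+t/6)^+$ have total mean $O(nt^2)$.

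Take $\Theta(1/t)$ disjoint subintervals of $J$, each of length $2t/3$. On each, let $\psi$ be either zero or the tent of height $t/3$, whichever contributes more to $\sum g(x)$. The contribution of one tent is a sum of independent symmetric variables. It has variance $\Theta(nt^3)$ and, as $nt\to\infty$, fourth moment $O((nt^3)^2)$. By Hölder's inequality, its positive part has mean $\Omega((nt^3)^{1/2})$. Hence, for constants $K,K'>0$ independent of $\varepsilon$,
$$W_n\ge K(nt)^{1/2}-K'nt^2=(K\varepsilon^{1/2}-K'\varepsilon^2)\,n^{1/3}$$
for large $n$. A small $\varepsilon$ finishes the proof. ∎

## 6. Other distributions

Call a positive sequence $w$ *moderate* if it is nondecreasing and, for some constant $K$,
$$\frac{w(n')}{\sqrt{n'}}\le K\,\frac{w(n)}{\sqrt n}\qquad\text{whenever }n'\ge n.$$

**Theorem 3.**

(a) For every moderate $w$, there is a distribution with bounded density on $[1/6,1/2]$ for which $W_n=\Theta(w(n))$.

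(b) Let $w$ be positive and nondecreasing, with $w(n)\ge\log n$. Then some distribution has $W_n=\Theta(w(n))$ if and only if $w$ is moderate or $w(n)=\Theta(n)$.

**Proof.** (a) Put
$$Q_0(s)=\inf_{j\ge1}w(j)\,(s+j^{-1/2}),\qquad Q(s)=\delta\,Q_0(s)/Q_0(1).$$
Then $Q$ is concave, and its slopes are bounded below by a positive constant. Considering $j\ge n$ and $j<n$ separately gives
$$n^{1/2}Q(n^{-1/2})=\Theta(w(n)).\tag{5}$$

Let $U$ be uniform on $[0,1]$. Let an item be $1/2-Q(U)$ with probability $\delta$, be $1/6+Q(U)$ with probability $\delta$, and be uniform on $I$ otherwise. This distribution has a bounded density and mean $1/3$. Lemma 7, applied to the whole list, and (5) give $W_n=O(w(n))$.

For the lower bound, use Lemma 8 with $\psi=0$ and $t=6Q(\varepsilon n^{-1/2})$. Let $S=\sum(x-1/3)$, and let $Y$ count the items above $1/2-t/6$. By (2), the waste is at least $t(S^+-Y/6)$. Now $ES^+=\Omega(n^{1/2})$, while $EY=\delta\varepsilon n^{1/2}$. For a small fixed $\varepsilon$ we get $W_n=\Omega(tn^{1/2})$. Concavity gives $t\ge6\varepsilon Q(n^{-1/2})$, so (5) completes the proof.

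(b) Sufficiency follows from (a) and Theorem 1. Conversely, suppose $W_n=\Theta(w(n))$ is not linear. For $n'\ge n\ge2$, Lemma 6 gives
$$\frac{W_{n'}}{\sqrt{n'}}\le\varphi_n+O\Bigl(\frac{\log n'}{\sqrt{n'}}\Bigr)\le\frac{W_n+O(\log n)}{\sqrt n}.$$
Since $w(n)\ge\log n$, the sequence $w$ is moderate. ∎

The restriction $w(n)\ge\log n$ in (b) comes from the error terms in Facts 3 and 4, and we do not know whether it can be removed. We also leave open which exponents besides $0$, $1/3$, $1/2$ and $1$ occur for uniform distributions on finite unions of intervals.

## Appendix

**Proof of Fact 5.** Let $s_0=0,s_1,\dots,s_k=kz$ be the partial sums of a real tuple $(x_j)$, and let $U$ be uniform on $[0,1)$. The integers $\lfloor s_j+U\rfloor-\lfloor s_{j-1}+U\rfloor$ sum to $kz$. The $j$-th of them equals $i$ with probability $(1-|x_j-i|)^+$. Integrate over the mixing measure and divide by $k$. ∎

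**Proof of Fact 6.** We first show that $1+\phi$ is $k$-mixable about 0 on $[-1,1]$ whenever $\int x\phi=0$ and $\|\phi\|_\infty$ is small enough. For $k\ge4$ this is Fact 1(b).

For $k=3$, let $\omega$ be the measure $\max_i|x_i|\,dx_1dx_2$ on the hexagon $\{x\in[-1,1]^3:\sum x_i=0\}$. It is symmetric in the three coordinates. Its marginal density at $x$ is
$$\frac{1-x^2}2+x^2+\frac{1-x^2}2=1.$$
Let $\kappa$ be the joint density of $(x_1,x_2)$, which is bounded. For $\psi\in L^2[-1,1]$, each marginal of the signed measure $(\sum_i\psi(x_i))\,\omega$ has density
$$T\psi(x)=\psi(x)+2\int\kappa(x,y)\psi(y)\,dy.$$
The operator $T$ is self-adjoint, and is the identity plus a compact operator.

If $T\psi=0$, then $\int(\sum_i\psi(x_i))^2d\omega=3\langle T\psi,\psi\rangle=0$. So $\sum_i\psi(x_i)=0$ almost everywhere on the hexagon. Differentiating, in the sense of distributions, along $(1,-1,0)$ and $(1,0,-1)$ gives $\psi''=0$. Thus $\psi$ is affine, and hence a multiple of $x$.

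By the Fredholm alternative, $T\psi=\phi$ has a solution with $\|\psi\|_2=O(\|\phi\|_2)$. Since $\kappa$ is bounded, the equation then gives $\|\psi\|_\infty=O(\|\phi\|_\infty)$. For small $\phi$, the measure $(1+\sum_i\psi(x_i))\,\omega$ is nonnegative and has marginals $1+\phi$.

Now let $v$ be as in Fact 6. We seek a continuous $\phi$ on $[-M,M]$, linear between integers, with $\hat\phi=v/C-\tau$. This is a tridiagonal system for the values of $\phi$ at the integers. Its interior rows are $(\frac16,\frac23,\frac16)$, and its end rows have diagonal entry $\frac13$ and neighboring entry $\frac16$. By diagonal dominance, it has a solution with $\|\phi\|_\infty\le6\eta_0$. Also $\int x\phi=\sum i\hat\phi_i=0$. For small $\eta_0$, rescaling shows that $C(1+\phi)$ is $k$-mixable about 0 on $[-M,M]$. Fact 5 finishes the proof. ∎

**Proof of Fact 7.** Put $d=\frac1p-\frac1{p+1}$ and $s=m-\frac1{p+1}$, so that $0<s<d<h$. Translate $[m-h,m+h]$ to $[0,\ell]$, where $\ell=2h$. The two centers become $\alpha=h-s$ and $\ell-\beta$, where $\beta=h+s-d$. Thus $I=[0,2\alpha]$ and $I'=[\ell-2\beta,\ell]$. With $e=\ell(d-s)/d$, the inequality $h>d$ gives
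$$0<\ell-2\beta<e<2\alpha<\ell.$$
This proves the assertions about $I$ and $I'$.

Put $u=\max(0,\ell-3\beta)$ and $v=\min(\ell,3\alpha)$. Consider the convex set of nonincreasing functions $q:[0,\ell]\to[0,1]$ with $\int q=e$ which equal 1 on $[0,u)$ and 0 on $(v,\ell]$. By the choice of $e$, each satisfies
$$\int(x-\alpha)\,q(x)\,dx=\int(\ell-x-\beta)\,(1-q(x))\,dx.\tag{6}$$

For $q_0=1_{[0,e]}$, the quantity (6) is negative. Let $q_1$ be the member which equals a constant $\theta$ on $(u,v)$. We claim that (6) is positive for $q_1$. If $u=0$, this is clear from the left side, and if $v=\ell$, from the right side. Otherwise $v=3\alpha$ and $\ell-u=3\beta$. If $\theta\ge1/2$, the mean of the normalized density $q_1$ is at least
$$\frac{u^2+v^2}{2(u+v)}\ge(\sqrt2-1)\,v>\alpha.$$
If $\theta\le1/2$, the same argument applies to $1-q_1$, with distances measured from $\ell$. This proves the claim.

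Let $q_2$ be the convex combination of $1_{[0,\ell-2\beta]}$ and $1_{[0,2\alpha]}$ with integral $e$. Some convex combination $q$ of $q_0,q_1,q_2$, with positive weight on $q_2$, makes (6) zero. This $q$ jumps down at both $\ell-2\beta$ and $2\alpha$.

Hence, for small $\varepsilon$, the function $\rho=q-\varepsilon1_I$ is nonnegative and nonincreasing. It has mean $\alpha$ and vanishes beyond $3\alpha$. Likewise $\rho'=1-q-\varepsilon1_{I'}$ is nonnegative and nondecreasing, has mean $\ell-\beta$, and vanishes below $\ell-3\beta$. Since $p\ge3$, Fact 1(a) applies to both. ∎
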